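# Dynamic Regret of Adaptive Ad Load Design: A Short Proof Without Sample Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sponsored-search platforms must decide how many ads to show while the value of each ad load drifts. Rashid and Yoganarasimhan (2026) propose e-LAAL, a sliding-window greedy rule supported by static exploration cohorts, and bound its dynamic regret by $\tilde O\big(\bar c^{1/4}\underline c^{-1/4}T^{3/4}(KV)^{1/4}\big)$ with high probability. Their proof first shows that every arm is sampled often in every window, and then treats noise, drift, and smoothing separately. We give a simpler proof that never bounds the number of samples of an arm. An estimate can cross a wrong threshold only if a sum with negative drift fails to become appreciably negative, and one exponential moment shows that this is unlikely. The argument needs only Markov's inequality and $e^z\le 1+z+z^2$. It gives the same rate for the same algorithm and tuning, with explicit constants.

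**Keywords:** Dynamic regret, Non-stationary bandits, Sliding windows, Ad load

## 1 Introduction

### 1.1 Adaptive Ad Load in Sponsored Search

An extra sponsored slot earns revenue but pushes organic results down the page. The best number of slots depends on the query and changes as advertisers come and go. Rashid and Yoganarasimhan (2026), henceforth RY, document these patterns in an app store and deploy a policy called *exploration-augmented Locally Adaptive Ad Load* (e-LAAL). Most users see the ad load that has recently performed best on their query. The others belong to static cohorts, one per ad load, which keep supplying data on every option.

RY's main theorem compares e-LAAL with an oracle that knows the best ad load at every search. With $K$ ad loads, horizon $T$, and total drift $V$, the tuned policy loses about $T^{3/4}(KV)^{1/4}$.

### 1.2 Research Agenda and Challenges

We ask how little is needed to prove this guarantee. There are two challenges. First, the policy ranks arms by sample means whose sample sizes are random and depend on the rewards being averaged. Second, these sample means are biased, because rewards drift within the window and the denominator contains a smoothing constant.

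RY meet the first challenge with a uniform lower bound on the sample sizes, followed by a martingale inequality. They meet the second with two auxiliary averages and a three-part decomposition of the error.

### 1.3 Our Approach and Findings

We handle both challenges in one step. Suppose that an arm's mean stays at least $x$ below a threshold $\tau$ throughout a window. Its estimate can exceed $\tau$ only if

$$
\sum_{\ell\in\text{window}}\mathbf 1\{\text{the arm is played at }\ell\}\,(\text{reward}_\ell-\tau)>0 .
$$

This sum has a fixed number of terms and no denominator. A search that plays the arm lowers it by at least $x$ on average, and any other search leaves it unchanged. The static cohort plays the arm with probability at least some $p>0$. Hence *every* search in the window shrinks a suitable exponential moment by a factor $1-px^2/4$. This gives the required tail bound, and summing over searches gives the theorem.

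### 1.4 Contributions and Implications

First, we prove RY's Theorem 1 from one elementary lemma, without citing any concentration inequality. The sample-size lemma, its side condition, the auxiliary averages, and concentration at a random sample size all disappear. The complete proof is Appendix A.

Second, the lemma holds for windows of any size, so the initial searches need not be written off as warm-up. This matters when drift is small, because the warm-up term that RY discard can then exceed the stated rate.

Finally, the simplification costs no precision. A sharper evaluation of the same exponential moment recovers RY's finite-sample bound with its constants.

## 2 Related Literature

This paper draws on three streams of work: (i) non-stationary bandits, (ii) greedy rules with forced exploration, and (iii) exponential inequalities for ratios.

First, sliding windows were analyzed by Garivier and Moulines (2011), variation budgets by Besbes et al. (2014), and their combination by Cheung et al. (2019). We use the standard observation from this literature that each change in the means enters only one window's worth of estimates. The model, algorithm, theorem, and tuned parameters are RY's. Theirs is the only earlier proof of the theorem that we know.

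Second, analyses of greedy rules based on sample means usually pass through a lower bound on the sample size. Auer et al. (2002) obtain one for $\epsilon$-greedy from Bernstein's inequality, and Qi et al. (2023) enforce one by design. The randomness of the sample size is commonly handled by a union bound over its values (Foster and Rakhlin, 2023, Lemma A.1) or by a stopping-time inequality (Combes and Proutiere, 2014, Lemma 4.3). Our proof needs neither step.

Finally, clearing the denominator of a ratio before taking exponential moments is an established device. De la Peña (1999) and Bercu and Touati (2008) bound the tail of a martingale ratio by a Laplace transform of its denominator. Combes and Proutiere (2014) exponentiate a sum much like ours, under an assumed lower bound on the sample size. The quadratic bound on the exponential comes from the usual proof of Bernstein-type inequalities (Freedman, 1975; Beygelzimer et al., 2011). Our lemma is an elementary member of this family, and we do not claim a new concentration technique. What we add is to place the exploration probability and the drift inside the one-step estimate, which makes most of RY's probabilistic argument unnecessary.

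## 3 Problem Setup

### 3.1 Background

**Searches and rewards.** Following RY, we fix a query $q$ and condition on its search times $t_1<\dots<t_N$ in $[0,T]$. Search $j$ receives an ad load, or arm, $a_j\in\{1,\dots,K\}$ and yields a normalized reward $r_j$. Arm $i$ has mean reward $\mu_{i,j}\in[0,1]$ at search $j$.

**Cohorts.** Search $j$ comes from a cohort $g_j\in\{L,1,\dots,K\}$. Static cohort $i$ has design weight $w_i>0$ and always plays arm $i$. The exploration mass is $\epsilon=\sum_{i=1}^K w_i$.

**Decision rule.** For a window length $h$, the window at search $j$ is

$$
W_j=\{\ell<j:\ t_\ell\ge t_j-h\}=\{j-M_j,\dots,j-1\}.
$$

With smoothing constant $\delta>0$, the policy pools all cohorts and computes

$$
\hat\mu_{i,j}=\frac{\sum_{\ell\in W_j}\mathbf 1\{a_\ell=i\}\,r_\ell}{n_{i,j}+\delta},
\qquad n_{i,j}=\sum_{\ell\in W_j}\mathbf 1\{a_\ell=i\}.
$$

The adaptive cohort $L$ plays a maximizer of $\hat\mu_{i,j}-\eta i$ if $M_j\ge m$, and a default arm otherwise. Here $\eta\ge0$ is a tie-breaking penalty and $m\ge0$ is an integer. This is RY's Algorithm 1.

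### 3.2 Problem Definition

The dynamic regret and the variation budget are

$$
R_q^{\rm dyn}(T)=\sum_{j=1}^N\Big(\max_i\mu_{i,j}-\mu_{a_j,j}\Big),
\qquad
V=V_q(T)=\sum_{\ell=1}^{N-1}v_\ell>0,
$$

where $v_\ell=\max_i|\mu_{i,\ell+1}-\mu_{i,\ell}|$. Let $\mathcal F_j$ be the history of cohorts, arms, and rewards through search $j$. We keep RY's labels for the assumptions.

- **(E1)** Rewards lie in $[0,1]$.
- **(E2)** Each $g_j$ is drawn independently of $\mathcal F_{j-1}$. For some $0<\underline c\le1\le\bar c$, we have $\Pr(g_j=i)\ge\underline c\,w_i$ for every arm $i$, and $\Pr(g_j\ne L)\le\bar c\,\epsilon$.
- **(E3)–(E4)** Noise is conditionally centered in every cohort: $\mathbb E[r_j\mid\mathcal F_{j-1},g_j,a_j]=\mu_{a_j,j}$.
- **(E5)** Arrivals are regular. Put $H=Nh/T$ and $N_h=|\{j:t_j-t_1<h\}|$. For constants $0<\kappa_-\le\kappa_+$,
$$
\kappa_-H\le M_j\le\kappa_+H\quad(j>N_h),\qquad N_h\le\kappa_+H,\qquad \kappa_-H\le N .
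$$

The last inequality in (E5) adds nothing to RY's hypotheses. It follows from the first as soon as one search has a full window, which their finite-sample theorem assumes.

Since cohort $i$ always plays arm $i$, assumption (E2) gives

$$
\Pr(a_j=i\mid\mathcal F_{j-1})\ \ge\ p:=\underline c\,\min_k w_k\qquad\text{for all }i,j. \tag{1}
$$

## 4 Theoretical Guarantee for e-LAAL

We state RY's theorem with explicit constants. For a failure probability $\xi\in(0,1)$, write

$$
\Lambda=\delta+\log\frac{3KN}{\xi},\qquad
\gamma=\Big(\frac{\bar c\,KV}{\underline c\,N}\Big)^{1/4}.
$$

The target rate is $\gamma N$. If $\gamma\ge1$, every policy attains it because regret is at most $N$. We therefore take $\gamma<1$.

**Theorem 1 (Dynamic regret of e-LAAL).** *Run e-LAAL with*

$$
\epsilon=\gamma/\bar c,\qquad w_i=\epsilon/K,\qquad h=\gamma T/V. \tag{2}
$$

*Assume (E1)–(E5) and $m\le\kappa_-H$. With probability at least $1-\xi$,*

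$$
R_q^{\rm dyn}(T)\le\Big(2+2\kappa_++12\sqrt{\Lambda/\kappa_-}\Big)\gamma N+\Lambda+m+1+\eta KN. \tag{3}
$$

*In particular, suppose that $N=\Theta(T)$, that $\delta$ and $\kappa_\pm$ are fixed, and that $m+\eta KN=O(\gamma N)$. Then for any fixed $b>0$, with probability at least $1-T^{-b}$,*

$$
R_q^{\rm dyn}(T)=\tilde O\Big(\bar c^{1/4}\,\underline c^{-1/4}\,T^{3/4}\big(K\,V_q(T)\big)^{1/4}\Big). \tag{4}
$$

*Proof.* See Appendix A.

The choices in (2) are the optimized values in RY's Corollary E.2, from which they obtain their Theorem 1. That corollary sets $m=0$ and treats the tie-breaking term as lower order. Our condition on $m+\eta KN$ makes this convention explicit.

The tuning makes three per-search costs equal to $\gamma$: exploration costs $\bar c\epsilon$, drift costs $HV/N$, and noise costs $(pH)^{-1/2}$. Appendix A also gives bounds for arbitrary cohort weights and window lengths.

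## 5 Comparison with the Original Proof

Table 1 sets the two arguments side by side. Both bound the static traffic, compare the greedy arm with the best arm, and sum the drift over windows. They differ in how they control the estimates, which is the bulk of RY's argument.

*Table 1: Steps in the two proofs*

| Task | RY | This paper |
|---|---|---|
| Samples per arm | Chernoff bound and a support event over all arms and windows (Lemma E.1) | Not needed |
| Minimum window size | Parameters $\alpha$ and $n_{\min}$, with side condition $\alpha<1$ | Not needed |
| Drift and smoothing bias | Two auxiliary averages and three error terms | One threshold |
| Reward noise | Hoeffding–Azuma at a random sample size | Markov's inequality at a fixed length |
| Incomplete windows | Charged in full, then discarded | Covered by the same lemma |

The fourth row saves more than RY's text suggests. They invoke Hoeffding–Azuma with $n_{\min}$ in the exponent, although the number of terms depends on the rewards. Their conclusion is correct, but a complete justification needs a further argument, such as that of Combes and Proutiere (2014). Our sums have nonrandom length, so the issue does not arise.

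## 6 Discussion and Robustness Checks

We consider three questions about the scope of the argument. None of this section is needed for Theorem 1.

### 6.1 Small Variation Budgets

With evenly spaced searches and tuning (2), RY's warm-up term $N_h$ has order $H=\gamma N/V$. It is $O(\gamma N)$ only when $V$ is bounded away from zero. Bound (3) has no such term. It applies whenever $H=O(N)$, that is, down to $V$ of order $(\bar cK/(\underline cN))^{1/3}$.

Below that level the tuned window is much longer than the horizon. It cannot contain on the order of $Nh/T$ searches, so the theorem's hypothesis fails. Some lower limit on $V$ is unavoidable: the rate vanishes as $V\to0$, while the first search is decided without data and can cost a constant.

### 6.2 Finite-Sample Constants

Appendix A gives up small constant factors in order to stay elementary. Replacing its quadratic bound by Hoeffding's lemma recovers RY's finite-sample Theorem E.1 for every $\delta>0$, with a slightly smaller logarithm. This version also has no support event; see Appendix B.1.

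### 6.3 Independence of the Cohorts

RY assume that cohorts are drawn independently across searches. In (E2) we read this as a fresh draw at each search. A weaker reading makes the labels independent of one another but lets them depend on earlier rewards. Theorem 1 holds under that reading too, with 19 in place of 12; see Appendix B.2.

## 7 Conclusion

The regret guarantee for e-LAAL does not require knowing how often each ad load was shown. It is enough that each ad load had a chance of being shown at each search. Once an estimate is compared with a threshold, that chance enters a one-step exponential moment, and RY's rate follows from Markov's inequality.

## References

Auer, P., N. Cesa-Bianchi, and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.

Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18(5), 1848–1869.

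Besbes, O., Y. Gur, and A. Zeevi (2014). Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316.

Beygelzimer, A., J. Langford, L. Li, L. Reyzin, and R. E. Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*. arXiv:1002.4058.

Cheung, W. C., D. Simchi-Levi, and R. Zhu (2019). Hedging the drift: Learning to optimize under non-stationarity. arXiv:1903.01461.

Combes, R. and A. Proutiere (2014). Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*. arXiv:1405.5096.

de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Annals of Probability* 27(1), 537–564.

Foster, D. J. and A. Rakhlin (2023). Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3(1), 100–118.

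Garivier, A. and E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *Algorithmic Learning Theory*, 174–188.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Qi, H., F. Guo, and L. Zhu (2023). Forced exploration in bandit problems. arXiv:2312.07285.

Rashid, M. and H. Yoganarasimhan (2026). Adaptive ad load design for sponsored search markets: Evidence, theory, and deployment. arXiv:2607.14418.

# Appendices

## A Regret Guarantee for e-LAAL

Let $B_j=\sum_{\ell\in W_j}v_\ell$ be the drift across window $j$. Then $|\mu_{i,\ell}-\mu_{i,j}|\le B_j$ for every arm $i$ and every $\ell\in W_j$.

**Lemma A.1 (Threshold crossing).** *Under (E1)–(E4), for all $i$, $j$, and $x>0$,*

$$
\Pr\big(|\hat\mu_{i,j}-\mu_{i,j}|>B_j+x\big)\le2\exp\big(\delta-pM_jx^2/4\big).
$$

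**Proof.** Fix a sign $\sigma=\pm1$ and put $\tau=\mu_{i,j}+\sigma(B_j+x)$. We bound the probability that $\sigma(\hat\mu_{i,j}-\tau)>0$. Since $\hat\mu_{i,j}$ and $\mu_{i,j}$ lie in $[0,1]$, this event is empty unless $\tau\in[0,1]$, in which case $x\le1$. Multiplying by $n_{i,j}+\delta$ shows that the event implies

$$
\sum_{\ell\in W_j}X_\ell>\sigma\tau\delta\ge-\delta,
\qquad\text{where } X_\ell=\sigma\,\mathbf 1\{a_\ell=i\}(r_\ell-\tau). \tag{A1}
$$

Given $\mathcal F_{\ell-1}$ and $a_\ell=i$, the variable $X_\ell$ lies in $[-1,1]$ and has mean $\sigma(\mu_{i,\ell}-\tau)\le-x$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{xX_\ell/2}$ is then at most $1-x^2/2+x^2/4=1-x^2/4$. If $a_\ell\ne i$, then $e^{xX_\ell/2}=1$. Hence, by (1),

$$
\mathbb E\big[e^{xX_\ell/2}\mid\mathcal F_{\ell-1}\big]\le1-px^2/4 .
$$

Apply this successively to the $M_j$ searches in the window. By Markov's inequality, (A1) has probability at most

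$$
e^{x\delta/2}(1-px^2/4)^{M_j}\le\exp(\delta-pM_jx^2/4).
$$

Adding the bounds for the two signs proves the lemma. $\square$

**Theorem A.1 (Finite-sample bound).** *Assume (E1)–(E4). Let $J=\{j:M_j\ge\max(m,1)\}$ and $M_{\max}=\max_jM_j$. For any cohort weights and window length, with probability at least $1-\xi$,*

$$
R_q^{\rm dyn}(T)\le 2\bar c\epsilon N+\Lambda+(N-|J|)+4\sum_{j\in J}\sqrt{\frac{\Lambda}{pM_j}}+2M_{\max}V+\eta KN .
$$

**Proof.** Put $x_j=2\sqrt{\Lambda/(pM_j)}$ for $j\in J$. By Lemma A.1, outside an event of probability at most $2KNe^{\delta-\Lambda}=2\xi/3$, we have $|\hat\mu_{i,j}-\mu_{i,j}|\le B_j+x_j$ for all $i$ and all $j\in J$. At an adaptive search $j\in J$, the greedy rule ensures $\hat\mu_{i,j}\le\hat\mu_{a_j,j}+\eta(K-1)$ for every $i$. Therefore

$$
\max_i\mu_{i,j}-\mu_{a_j,j}\le2x_j+2B_j+\eta(K-1). \tag{A2}
$$

Moreover $\sum_jB_j\le M_{\max}V$, because $\ell\in W_j$ forces $\ell<j\le\ell+M_{\max}$.

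Every other search costs at most 1 and is either static or outside $J$. By (E2), the number $S$ of static searches satisfies $\mathbb E e^S\le(1+(e-1)\bar c\epsilon)^N\le e^{2\bar c\epsilon N}$. By Markov's inequality, $S\le2\bar c\epsilon N+\Lambda$ outside an event of probability at most $e^{-\Lambda}\le\xi/3$. Adding these contributions gives the bound. $\square$

**Corollary A.1 (Regular arrivals).** *If in addition (E5) holds and $m\le\kappa_-H$, then with probability at least $1-\xi$,*

$$
R_q^{\rm dyn}(T)\le2\bar c\epsilon N+12N\sqrt{\frac{\Lambda}{\kappa_-pH}}+2\kappa_+HV+\Lambda+m+1+\eta KN .
$$

**Proof.** We have $M_j=j-1$ for $j\le N_h$, and $\kappa_-H\le M_j\le\kappa_+H$ afterwards. Hence $M_{\max}\le\kappa_+H$ and $N-|J|\le m+1$. Since $\kappa_-H\le N$,

$$
\sum_{j\in J}M_j^{-1/2}\le2\sqrt N+\frac{N}{\sqrt{\kappa_-H}}\le\frac{3N}{\sqrt{\kappa_-H}} .
$$

Substitute these bounds into Theorem A.1. $\square$

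**Proof of Theorem 1.** Under (2), $p=\underline c\gamma/(\bar cK)$ and $H=\gamma N/V$. Thus

$$
\bar c\epsilon=\gamma,\qquad HV=\gamma N,\qquad pH=\gamma^2\,\frac{\underline cN}{\bar cKV}=\gamma^{-2},
$$

and Corollary A.1 becomes (3). Also $\gamma^{-2}=pH\le N/\kappa_-$, so $\gamma N\ge\sqrt{\kappa_-N}$. For $\xi=T^{-b}$, the term $\Lambda+1$ is therefore $\tilde O(\gamma N)$. Finally, $\gamma N=\bar c^{1/4}\underline c^{-1/4}N^{3/4}(KV)^{1/4}$, which gives (4) when $N=\Theta(T)$. $\square$

## B Proofs for the Robustness Checks

### B.1 Finite-Sample Constants

We use two results of Hoeffding (1963). His lemma states that $\mathbb E e^{\theta Y}\le\exp(\theta\,\mathbb EY+\theta^2/8)$ if $Y$ takes values in an interval of length 1. His inequality states that a sum of $N$ independent $[0,1]$-valued variables exceeds its mean by more than $s>0$ with probability at most $e^{-2s^2/N}$.

Suppose that $J_G=\{j>N_h:M_j\ge m\}$ is nonempty, and let $M_-$ and $M_+$ be the smallest and largest $M_j$ on this set. Let $G$ count the adaptive searches in $J_G$, and let $F$ count the other adaptive searches with $j>N_h$. Put

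$$
\Lambda_0=\log\frac{3KN}{\xi},\quad u=pM_-,\quad \alpha=\sqrt{\frac{2\Lambda_0}{u}},\quad \nu=(1-\alpha)u,\quad \beta=\sqrt{\frac{\Lambda_0}{2\nu}} .
$$

**Proposition B.1.** *Assume (E1)–(E4) and $\alpha<1$. With probability at least $1-\xi$,*

$$
R_q^{\rm dyn}(T)\le N_h+\bar c\epsilon N+\sqrt{\frac N2\log\frac3\xi}+\Big(2\beta+\frac{2\delta}{\nu}+\eta(K-1)\Big)G+2M_+V+F .
$$

This is RY's Theorem E.1, with $\nu$ for their $n_{\min}$ and with $\log(3KN/\xi)$ replacing $\log(6KN/\xi)$ in $\beta$.

**Proof.** Fix $j\in J_G$, an arm, and a sign, and take $x=\beta+\delta/\nu$ in (A1). For $0\le\theta\le4\beta$, put $y=\theta x-\theta^2/8\ge0$. Hoeffding's lemma and (1) give

$$
\mathbb E[e^{\theta X_\ell}\mid\mathcal F_{\ell-1}]\le1-p(1-e^{-y}).
$$

Since $1-e^{-y}\ge y-y^2/2$, event (A1) has probability at most $e^{-D}$, where

$$
D=u\big(y-y^2/2\big)-\theta\delta=u\big(\alpha y-y^2/2\big)+\nu\big(\theta\beta-\theta^2/8\big).
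$$

Increase $\theta$ from 0 until either $y=\alpha$ or $\theta=4\beta$. At that point both terms on the right are nonnegative and one equals $\Lambda_0$. So (A2) holds with $x_j=x$ at all adaptive searches in $J_G$, outside an event of probability at most $2KNe^{-\Lambda_0}=2\xi/3$. As before, $\sum_{j\in J_G}B_j\le M_+V$.

The other searches cost at most $N_h+F+S$ in total. By Hoeffding's inequality, $S\le\bar c\epsilon N+\sqrt{(N/2)\log(3/\xi)}$ with probability at least $1-\xi/3$. $\square$

### B.2 Independence of the Cohorts

Replace the independence in (E2) by mutual independence of $g_1,\dots,g_N$. In the proof of Lemma A.1, write $Z=\sum_{\ell\in W_j}X_\ell$ and $n=n_{i,j}$. Given the history and a play of arm $i$, the mean of $e^{xX_\ell/2}$ is still at most $e^{-x^2/4}$. Hence

$$
\mathbb E\exp(xZ/2+x^2n/4)\le1 .
$$

Next, $n\ge\sum_{\ell\in W_j}\mathbf 1\{g_\ell=i\}$, and $1-e^{-y}\ge4y/5$ for $0\le y\le1/4$. Independence of the labels therefore gives

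$$
\mathbb E\exp(-x^2n/4)\le\exp(-pM_jx^2/5).
$$

As in Bercu and Touati (2008), we combine these by the Cauchy–Schwarz inequality to get $\mathbb E e^{xZ/4}\le\exp(-pM_jx^2/10)$. Thus Lemma A.1 holds with 10 in place of 4. The bound on $S$ uses only mutual independence, so (3) holds with $6\sqrt{10}<19$ in place of 12. $\square$
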